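# Sparse Cascades: Near-Optimal Graph Embedding among All Learnable Latent Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent geometry search asks for the space in which a graph is best represented. We study this problem over all metric spaces in which the position of a node is statistically learnable. These are the spaces that any $m$ balls cut into $O(m^k)$ regions, for some exponent $k$. We prove that every such geometry distorts an explicit $n$-node graph by $n^{1/(k+1)-o(1)}$. This holds even if the geometry is chosen after seeing the graph and is composed with a neural snowflake. We then construct one geometry of exponent $k$, the *sparse cascade*, which represents every weighted $n$-node graph with distortion $O(n^{1/k}\log^3 n)$. For even $k$ this is essentially the square root of the Euclidean distortion. Together, the two bounds determine the exponent needed for any polynomial distortion to within one. Finally, a product of $k+1$ hyperbolic planes simulates every geometry of exponent $k$, on every graph, up to a factor $n^{o(1)}$, and $k$ planes do not.

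## 1 Introduction

A latent graph inference model places nodes in a representation space and reads edges off their distances. The space may be searched for among products of constant-curvature manifolds (Gu et al., 2019), or its distance function may be trained. Sáez de Ocáriz Borde and Kratsios (2024) take the second route with the *neural snowflake*, a trainable transformation of the Euclidean distance. They prove that it represents every weighted graph isometrically, with a dimension and an output exponent that grow with the graph.

Their work raises a more basic question: how much can the choice of geometry achieve when the model stays small? The answer should cover geometries that nobody has proposed yet. Some restriction is necessary, since every graph embeds isometrically into itself. Bounding the dimension is not enough either, since surfaces of large genus approximate every finite metric (Liu et al., 2026).

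We impose the restriction that the application requires: observed relations of a node should generalize to unobserved ones. By the Sauer–Shelah lemma, this means that $m$ balls cut the space into at most $(Sm)^k$ regions, for some $k$ and $S$. We call $(k,S)$ the *capacity* of the geometry. For a metric on $\mathbb R^k$ computed by a ReLU network, the exponent is the latent dimension $k$, and the size of the network affects only $S$.

**Contributions.** Fix $k$ and let $14k\le S\le n^{o(1)}$. We show that the best worst-case distortion on $n$-node graphs, over all metric geometries of capacity $(k,S)$, lies between
$$n^{1/(k+1)-o(1)}\qquad\text{and}\qquad O(n^{1/k}\log^3 n).$$
The lower bound assumes no curvature bound, continuity or formula for the distance. The upper bound comes from a new explicit geometry. It is polynomially better, for every $k\ge2$, than all $k$-dimensional products of Euclidean and hyperbolic spaces and their neural snowflakes of bounded exponent.

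We also give a guarantee for individual graphs. Whatever a geometry of capacity $(k,S)$ achieves on a graph, a product of $k+1$ hyperbolic planes achieves up to a subpolynomial factor. This result and the lower bound follow from a structure theorem, which turns the combinatorial exponent $k$ into a geometric dimension.

## 2 Background

**Related Work.** Matoušek (1990) embedded every $n$-point metric into $\mathbb R^k$ with distortion $O(n^{2/k}\log^{3/2}n)$ and proved the lower bound $\Omega(n^{1/\lceil k/2\rceil})$. That lower bound uses the topology of the target. Counting arguments (Matoušek, 1996; Alon et al., 2008) and Markov type arguments (Kratsios et al., 2023) reach other targets, but give at most logarithmic bounds.

The VC dimension of balls has been bounded for graph classes (Bousquet and Thomassé, 2015) and for spaces used in geometric learning (Bhusal et al., 2026). We go in the opposite direction and deduce geometry from such a bound. Passing from growth functions to covering numbers is an idea of Dudley (1978).

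Our proofs also use the following known ideas:
- ball carving with memoryless radii (Linial and Saks, 1993; Bartal, 1996);
- telescoping of volume growth across scales (Fakcharoenphol et al., 2004);
- the comparison of Nagata and Assouad dimension (Le Donne and Rajala, 2015);
- the union theorem and the tree embedding of Lang and Schlichenmaier (2005).

We prove the quantitative versions that we need.

**Graphs and Distortion.** Graphs are finite and connected, with positive edge weights and shortest-path metric $d_G$. Let $\Delta$ be a distance function on a set $Y$. An encoder $\mathcal E:V\to Y$ has *distortion at most $D$* if, for some $s>0$,
$$d_G(u,v)/D\le s\,\Delta(\mathcal E(u),\mathcal E(v))\le d_G(u,v)\qquad(u,v\in V).$$
The same definition applies to any finite metric space. Encoders are unrestricted. We write $\mathcal G_{L,N}$ for the unweighted graph on $\{1,\dots,L\}^N$ that joins points at $\ell_\infty$-distance $1$.

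**Snowflake Profiles.** A *profile of order $p$* is a nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(2t)\le2^pf(t)$. A neural snowflake with output exponent $p$ is the $p$-th power of a nondecreasing concave function. It is therefore a profile of order $p$, whatever its depth and width. We allow a profile to be applied to any metric.

**Learnable Geometries.** Balls are closed. Given finitely many balls, two points lie in the same *region* if they belong to exactly the same balls.

**Definition 1 (Capacity).** Let $k\in\mathbb N_+$ and $S\ge2$. A metric space $(Y,\rho)$ has *capacity $(k,S)$* if, for every $m\ge1$, any $m$ balls cut $Y$ into at most $(Sm)^k$ regions.

Capacity is inherited by subspaces and is unchanged by rescaling. To interpret it, suppose that the position $x$ of a node must be learned from answers to questions of the form "is $\rho(x,y)\le t$?". The maximal number of regions is exactly the growth function of this learning problem. Hence the problem has finite VC dimension if and only if $Y$ has some finite capacity.

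**Proposition 1 (Examples of Learnable Geometries).** *Let $(Y,\rho)$ be a metric space.*

1. *If the class $\{\rho(x,\cdot):x\in Y\}$ has pseudo-dimension at most $k$, then $Y$ has capacity $(k,2)$.*
2. *If $Y$ and $\rho$ are definable in an o-minimal expansion of the real field and $\dim Y\le k$, then $Y$ has capacity $(k,S)$ for some $S$. This covers $k$-dimensional products of Euclidean, spherical and hyperbolic spaces.*
3. *If $Y\subseteq\mathbb R^k$ and $\rho$ is computed on $Y\times Y$ by a ReLU network with $\ell$ hidden layers of width $W$, then $Y$ has capacity $\big(k,\,2(\ell W+1)(2W)^{k\ell}\big)$.*

**Scattered Sets.** In a pseudometric space, an *$r$-chain* is a finite sequence whose consecutive points are at distance at most $r$. A set is *$(r,R)$-scattered* if the endpoints of every $r$-chain inside it are at distance at most $R$. A space has Nagata dimension at most $k$ if, for some $c$ and every $r>0$, it is a union of $k+1$ sets that are $(r,cr)$-scattered. For finite spaces, the content lies in the size of $c$.

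## 3 Learnable Geometries via Sparse Cascades

A hierarchical clustering gives each node one label at each scale. Its weakness is that nearby nodes on opposite sides of a cluster boundary end up far apart. We let a node near a boundary carry extra labels with continuous weights, subject to one budget shared by all scales.

**Definition 2 (Sparse Cascade).** For $k\in\mathbb N_+$, let $\mathbb U_k$ be the set of arrays $u=(u_{i,a})_{i\in\mathbb Z,\,a\in\mathbb N_+}$ such that:

1. all entries of row $i$ lie in $[0,2^i]$, and at least one of them equals $2^i$;
2. $\sum_{i\in\mathbb Z}\big(\#\{a:u_{i,a}\ne0\}-1\big)\le k-1$;
3. row $i$ equals $(2^i,0,0,\dots)$ for all sufficiently large $i$.

The distance on $\mathbb U_k$ is $\|u-u'\|_\infty$.

The space $\mathbb U_1$ is an ultrametric. In general, a point has $k-1$ extra entries, each with a position and a value, so one might expect an exponent of about $2k$. The next result shows that a position and its value together cost only one unit.

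**Proposition 2 (Capacity of Sparse Cascades).** *The space $\mathbb U_k$ has capacity $(k,14k)$.*

## 4 Representation Guarantees

For $n\ge3$ and a sufficiently large absolute constant $C_0$, put
$$\Xi=\Xi(n,k,S)=\exp\Big(C_0\,k\sqrt{\log n\cdot\log(S\log n)}\Big).$$
Thus $\Xi=n^{o(1)}$ when $k$ is fixed and $S=n^{o(1)}$. All proofs are in Appendix B.

### 4.1 Learnable Geometries Are Low-Dimensional

**Theorem 1 (Capacity Controls Dimension).** *Let $X$ be a metric space of capacity $(k,S)$ with at most $n$ points. For every $r>0$, $X$ is a union of $k+1$ sets that are $(r,\Xi r)$-scattered.*

Any $n$-point space can be carved into balls so that each point is close to fewer than $M$ relevant boundaries, at a cost of about $n^{1/M}$. Near a fixed set of boundaries, the carving depends on only $M$ distance functions. The capacity bound forces their joint range to be $k$-dimensional. The proof glues these local pieces together using $M$ well-separated scales.

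### 4.2 Learnable Representation with Small Distortion Is Impossible

**Theorem 2 (Lower Bound for Every Learnable Geometry).** *Let $(Y,\rho)$ have capacity $(k,S)$, and let $L\ge2$.*

1. *Let $n=L^{k+1}$ and let $f$ be a profile of order $p$. Every encoder of $\mathcal G_{L,k+1}$ into $(Y,f\circ\rho)$ has distortion at least*
$$\frac{n^{1/(k+1)}-1}{(2\Xi)^p}.$$
2. *Let $n=L^{2k}$. For an absolute constant $c>0$, every encoder of $\mathcal G_{L,2k}$ into $(Y,\rho)$ has distortion at least*
$$\frac{c\,n^{1/(6k)}}{S^{1/3}\log^2n}.$$

The second bound has a weaker exponent, but remains useful for much larger $k$ and $S$.

**Comparison: Trained Geometry versus Flat Geometry.** The first bound is sharp for its graph up to the factor $n^{o(1)}$. Indeed, $(x,y)\mapsto2Lx+ye_1$ embeds $\mathcal G_{L,k+1}$ into flat $\mathbb R^k$ with distortion $O_k(L)$. Now fix $k$ and $p$, and take any metric on $\mathbb R^k$ computed by a ReLU network with $\ell\log(2W)=o(\log n)$. Follow it by a neural snowflake of any size with output exponent $p$. By Proposition 1, no choice of weights improves on flat space by a polynomial factor on this graph.

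### 4.3 Near-Optimal Representation Is Possible with Sparse Cascades

**Theorem 3 (Universal Embedding into a Sparse Cascade).** *For all $k\ge1$ and $n\geq 2$, every weighted graph on $n$ nodes embeds into $\mathbb U_k$ with distortion $O(n^{1/k}\log^3n)$. The implied constant is absolute.*

Theorems 2 and 3 and Proposition 2 immediately give the following.

**Corollary 1 (The Price of Learnability).** *Let $0<\alpha<1$. Let $k(\alpha)$ be the least $k$ such that every $n$-node weighted graph embeds with distortion $n^{\alpha+o(1)}$ into some metric space of capacity $(k,n^{o(1)})$. Then*
$$\lceil1/\alpha\rceil-1\le k(\alpha)\le\lceil1/\alpha\rceil.$$

**Comparison: Euclidean and Hyperbolic Representation Spaces.** These spaces need about twice this exponent. The next statement is the argument of Matoušek (1990), carried out in nonpositive curvature.

**Proposition 3 (Nonpositive Curvature Needs Twice the Dimension).** *For each $j\ge1$ there is a metric space $P_j$ of capacity $(j,O_j(1))$ with the following property. For infinitely many $n$, some $n$-point subset of $P_j$ requires distortion $\Omega_{j,p}(n^{1/j})$ in $(\mathcal M,f\circ d_{\mathcal M})$. This holds for every Hadamard manifold $\mathcal M$ of dimension at most $2j$ and every profile $f$ of order $p$.*

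*Table 1: Worst-case distortion on $n$-node graphs, for fixed $k$ and fixed profile order.*

| Geometry | Distortion | Source |
|---|---|---|
| $\mathbb R^k$ | $O(n^{2/k}\log^{3/2}n)$ | Matoušek (1990) |
| $k$-dimensional Hadamard manifold, with a profile | $\Omega(n^{1/\lceil k/2\rceil})$ | Proposition 3 |
| Sparse cascade $\mathbb U_k$ | $O(n^{1/k}\log^3n)$ | Theorem 3 |
| Any metric of capacity $(k,n^{o(1)})$, with a profile | at least $n^{1/(k+1)-o(1)}$ | Theorem 2 |

### 4.4 One Product Manifold Simulates Every Learnable Geometry

Worst-case bounds leave open whether an exotic geometry could be far better on a particular graph. Once the dimension is roughly doubled, it cannot.

**Theorem 4 (Simulation by Hyperbolic Planes).** *Every $n$-point metric space of capacity $(k,S)$ embeds with distortion*
$$\exp\Big(O\big(\sqrt{\log n\cdot\log\Xi}\,\big)\Big)$$
*into a product of $k+1$ weighted trees. The same bound holds for a product of $k+1$ hyperbolic planes with suitably chosen curvatures.*

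Fix $k$, and suppose that a graph embeds with distortion $D$ into some metric space of capacity $(k,n^{o(1)})$. Applying Theorem 4 to the image, the graph embeds into $k+1$ hyperbolic planes with distortion $D\,n^{o(1)}$. By Proposition 3 with $j=k$, the number of planes is optimal.

## 5 Conclusion

Learnability alone forces polynomial distortion on a metric latent geometry. The optimal exponent is $1/k$ up to a shift of one in $k$, and sparse cascades attain it in this sense. On individual graphs, the search over all geometries of exponent $k$ reduces to choosing $k+1$ curvatures and an encoder, at a subpolynomial loss.

We have not closed the gap between $1/(k+1)$ and $1/k$, and we do not know whether $\Xi$ can be made polylogarithmic. The lower bound covers profiles of metrics, including neural snowflakes, but not arbitrary quasi-metrics. Capacity measures statistical complexity and not storage, so a point of $\mathbb U_k$ is not a vector of $k$ numbers. We make no claim about finding these embeddings by gradient descent.

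## References

- N. Alon, M. Bădoiu, E. Demaine, M. Farach-Colton, M. Hajiaghayi, A. Sidiropoulos. Ordinal embeddings of minimum relaxation. *ACM Trans. Algorithms*, 2008.
- N. Alon, J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.
- M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. AMS*, 2016.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
- G. Bhusal, D. Do, E. Merkurjev, K. Miller, S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.
- N. Bousquet, S. Thomassé. VC-dimension and Erdős–Pósa property. *Discrete Math.*, 2015.
- R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.
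- A. Gu, F. Sala, B. Gunel, C. Ré. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.
- W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton, 1941.
- A. Kratsios, V. Debarnot, I. Dokmanić. Small transformers compute universal metric embeddings. *JMLR*, 2023.
- U. Lang, T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *IMRN*, 2005.
- E. Le Donne, T. Rajala. Assouad dimension, Nagata dimension, and uniformly close metric tangents. *Indiana Univ. Math. J.*, 2015.
- N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.
- S. Liu, Z. Li, B. Li. Almost-isometric embeddings of graphs into Riemannian manifolds. arXiv:2611.29469, 2026.
- J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.*, 1990.
- J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 1996.
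- J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- H. Sáez de Ocáriz Borde, A. Kratsios. Neural snowflakes: universal latent graph inference via trainable latent geometries. *ICLR*, 2024. arXiv:2310.15003.
- R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*, 2011.

## A Additional Background

We use the following published results.

**Sauer–Shelah lemma.** A class of VC dimension at most $k$ has at most $\sum_{j\le k}\binom mj\le(2m)^k$ patterns on $m\ge1$ points. The same bound holds for the number of regions cut from $\mathbb R^k$ by $m$ half-spaces.

**Definable families** (Aschenbrenner et al., 2016). In an o-minimal structure, any $m$ members of a fixed definable family of subsets of $\mathbb R^k$ cut $\mathbb R^k$ into $O(m^k)$ regions.

**Local lemma** (Alon and Spencer, 2016). Suppose that each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $\Gamma$ of the events, itself included. If $e\pi\Gamma\le1$, then with positive probability none of them occurs.

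**Lebesgue's covering theorem** (Hurewicz and Wallman, 1941). Partition $\{1,\dots,L\}^N$ so that no part meets two opposite faces. Then some clique of $\mathcal G_{L,N}$ meets at least $N+1$ parts. This form follows from the usual one by replacing each lattice point with the closed unit cube centred there.

**Van Kampen–Flores theorem** (Matoušek, 2003). Every continuous map from the $j$-skeleton of the $(2j+2)$-simplex to $\mathbb R^{2j}$ identifies two points that lie in disjoint faces.

**Trees in the hyperbolic plane** (Sarkar, 2011). After a suitable rescaling, every finite weighted tree embeds into the hyperbolic plane with distortion at most $2$.

## B Proofs

### B.1 Lemmata

Let $(X,d)$ be a finite metric space with points listed as $z_1,z_2,\dots$. Given $w>0$ and radii $\tau_a\ge4w$, define
$$g_a(x)=\tau_a-d(x,z_a),\qquad \Phi_a(x)=\max\Big\{0,\ \min\big\{w,\ g_a(x),\ \min_{b<a}(2w-g_b(x))\big\}\Big\}.\tag{1}$$
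Let $\operatorname{supp}\Phi(x)=\{a:\Phi_a(x)>0\}$. Call $a$ a *hit* for $x$ if $g_a(x)>0$, and a *deep hit* if $g_a(x)\ge2w$. A deep hit exists because $x$ is itself a centre. By (1), $\operatorname{supp}\Phi(x)$ consists of the hits up to and including the first deep hit.

**Lemma 1 (Soft Ball Carving).**

1. *Each $\Phi_a$ is $1$-Lipschitz and vanishes outside $B(z_a,\tau_a)$. For each $x$, some $\Phi_a(x)$ equals $w$.*
2. *Let $\varepsilon>0$ and $\tau_a=4w+2w\xi_a/\varepsilon$, where the $\xi_a$ are independent standard exponential variables. Then $\Pr[\#\operatorname{supp}\Phi(x)>j]\le\varepsilon^j$ for all $x$ and all integers $j\ge0$.*

*Proof.* The first two claims of (1) are immediate. The first $a$ with $g_a(x)\ge w$ has $\Phi_a(x)=w$.

For (2), there are reals $\alpha_a$ such that $a$ is a hit exactly when $\xi_a>\alpha_a$, and a deep hit exactly when $\xi_a\ge\alpha_a+\varepsilon$. Condition on the set of hits. The hits are then deep independently, each with probability at least $e^{-\varepsilon}\ge1-\varepsilon$. The support has more than $j$ elements only if none of the first $j$ hits is deep. ∎

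**Lemma 2 (Unions at Separated Scales).** *Let $r\le R\le R'/3$. If $A$ is $(r,R)$-scattered and $B$ is $(3R,R')$-scattered, then $A\cup B$ is $(r,3R')$-scattered.*

*Proof.* Take an $r$-chain in $A\cup B$. If it avoids $B$, its endpoints are within $R$. Otherwise, successive points of $B$ along the chain are within $R+2r\le3R$. The first and last of them are therefore within $R'$. Each endpoint of the chain is within $R+r$ of one of these two points. The total is at most $R'+4R\le3R'$. ∎

**Lemma 3 (From Covering Numbers to Scattered Sets).** *Let $(Z,\delta)$ be a finite pseudometric space and $A\ge2$. Suppose that, for all $s>0$ and $q\in\mathbb N_+$, every set of diameter at most $s$ is a union of at most $(Aq)^k$ sets of diameter at most $s/q$. Then, for every $r>0$, $Z$ is a union of $k+1$ sets that are $(r,A^{C_1k^2}r)$-scattered. Here $C_1$ is an absolute constant.*

*Proof.* Let $s=(k+1)r$ and $R=qs$, where the integer $q\ge2$ is chosen below. Let $N$ be a maximal set with pairwise distances greater than $R$, and $N'$ a maximal set with pairwise distances greater than $s$. Give each $z\in N$ an independent uniform radius $t_z\in[R,2R]$.

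For $y\in N'$, let $E_y$ be the event that $|\delta(y,z)-t_z|\le2s$ for at least $k+1$ centres $z\in N$. Only centres within $3R$ of $y$ can take part, and there are at most $(6A)^k$ of them. Hence
$$\Pr[E_y]\le\big(4(6A)^k/q\big)^{k+1}.$$
The event $E_y$ is mutually independent of all $E_{y'}$ with $\delta(y,y')>6R$. This leaves at most $(12Aq)^k$ events. The local lemma therefore applies once
$$q\ge e\,4^{k+1}(6A)^{k(k+1)}(12A)^k,$$
which allows $q=A^{O(k^2)}$. Fix radii for which no $E_y$ occurs.

Order $N$, and assign each $x$ to the first $z$ with $\delta(x,z)\le t_z$. This partitions $Z$ into cells of diameter at most $4R$. Suppose that some $B(x,s)$ meets $k+2$ cells. For each of the first $k+1$ of their centres $z$, it contains points both inside and outside $B(z,t_z)$. Thus $|\delta(x,z)-t_z|\le s$. Then $E_y$ occurs for any $y\in N'$ within $s$ of $x$, a contradiction.

Let $\mathcal C_j(x)$ be the set of cells that meet $B(x,jr)$, for $0\le j\le k+1$. These $k+2$ sets are nested and nonempty, and each has at most $k+1$ elements. Colour $x$ by the least $j\le k$ with $\mathcal C_j(x)=\mathcal C_{j+1}(x)$.

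If $x$ and $y$ have colour $j$ and $\delta(x,y)\le r$, then $\mathcal C_j(x)\subseteq\mathcal C_{j+1}(y)=\mathcal C_j(y)$. By symmetry the two sets are equal. So both endpoints of a monochromatic $r$-chain are within $s$ of a common cell. Their distance is at most $4R+2s\le5(k+1)qr$. ∎

### B.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Part (1) is the Sauer–Shelah lemma. For (2), split $Y$ into finitely many cells, each of which projects injectively into $\mathbb R^k$. Then apply the bound for definable families on each cell.

For (3), fix one argument of the network. By induction on $j$, the activation patterns of the first $j$ layers split $\mathbb R^k$ into at most $(2W)^{kj}$ pieces. Each piece is an intersection of $jW$ half-spaces, and the inputs of the next layer are affine on it. So each ball is the trace on $Y$ of a Boolean combination of at most $h=(\ell W+1)(2W)^{k\ell}$ half-spaces. Thus $m$ balls give at most $(2hm)^k$ regions. ∎

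*Proof of Proposition 2.* In each row $i$ of each point of $\mathbb U_k$, *mark* one entry equal to $2^i$. Call the other nonzero entries *extra*. Every point has at most $k-1$ extra entries.

Fix balls $B(y^j,t_j)$ for $1\le j\le m$. We give each point $u$ in their union a description that determines its region.

**Step 1: The smallest ball.** Record a ball $B(y,t)$ of least radius among those containing $u$. There are $m$ choices. It remains to determine membership in the balls with $t_j\ge t$. Rows with $2^i\le t$ cannot affect this, so we discard them.

**Step 2: The marked entries.** In each remaining row, the marked entry of $u$ exceeds $t$, so $y$ is nonzero at its position. The number of choices for all these positions is at most $\prod_i\#\{a:y_{i,a}\neq0\}\le2^{k-1}$.

**Step 3: Large extra entries.** Let $u_v>t$ be an extra entry, where $v=(i,a)$. Then $y_v>0$, and row $i$ of $y$ has at least two nonzero entries. This leaves at most $2(k-1)$ choices for $v$. Record $v$ and the set of $j$ with $|u_v-y^j_v|\le t_j$. For each $v$ there are at most $2m+1$ such sets.

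**Step 4: Small extra entries.** Let $0<u_v\le t$ be an extra entry. When $t_j\ge t$, the constraint $|u_v-y_v^j|\le t_j$ reduces to $u_v\ge y_v^j-t_j$. Consider the set of thresholds
$$\mathcal T=\big\{(v,\,y_v^j-t_j):\ t_j\ge t,\ \ 0<y_v^j-t_j\le t\big\}.$$
Each threshold comes from an entry of some $y^j$ that lies in $(t_j,2t_j]$. At most one marked entry and $k-1$ extra entries of $y^j$ lie there. Hence $\#\mathcal T\le km$.

Round $u_v$ down to the largest $\theta\le u_v$ with $(v,\theta)\in\mathcal T$, or to $0$ if there is none. This changes none of the constraints with $t_j\ge t$. Record $(v,\theta)$, or a blank if the result is $0$.

**Step 5: Counting.** Pad the list of extra entries with blanks to length $k-1$. Each item has at most $2(k-1)(2m+1)+km+1\le7km$ possible values. After rounding, all unrecorded entries in the remaining rows are zero, so the description determines the region of $u$. Including the region outside all balls, the number of regions is at most
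$$1+m\,2^{k-1}(7km)^{k-1}\le(14km)^k.\qquad∎$$

### B.3 Proof of Theorem 1

Write $d$ for the metric of $X$. Fix an integer $M\ge1$ and set
$$\Lambda=(SM^2)^{C_1k^2},\qquad w=(9\Lambda)^Mr,\qquad\theta_j=(9\Lambda)^{-j}w\quad(0\le j\le M).$$

**Step 1: A sparse model of $X$.** Apply Lemma 1 with $\varepsilon=(4n)^{-1/M}$. With probability at least $1/2$, every $\Phi(x)$ has at most $M$ nonzero entries and every $\xi_a$ is at most $\log(4n)$. Fix such radii. They are all at most $\lambda w$, where
$$\lambda=4+2(4n)^{1/M}\log(4n).$$
Put $\delta(x,y)=\|\Phi(x)-\Phi(y)\|_\infty$. By Lemma 1,
$$\delta\le d,\qquad\text{and}\qquad\delta(x,y)<w\ \Longrightarrow\ d(x,y)\le2\lambda w.\tag{2}$$

**Step 2: Finding a gap.** At most $M-1$ entries of $\Phi(x)$ lie in $(0,w)$. Thus $X=X_1\cup\dots\cup X_M$, where $X_j$ consists of the points with no entry in $(\theta_j,\theta_{j-1})$. Partition $X_j$ into sets $X_{j,\sigma}$ according to
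$$\sigma=\{a:\Phi_a(x)\ge\theta_{j-1}\},\qquad 1\le\#\sigma\le M.$$
For fixed $j$, different sets $X_{j,\sigma}$ are at $\delta$-distance at least $\theta_{j-1}-\theta_j>\theta_j$. On $X_{j,\sigma}$, the pseudometric $\delta_\sigma(x,y)=\max_{a\in\sigma}|\Phi_a(x)-\Phi_a(y)|$ satisfies
$$\delta_\sigma\le\delta\le\max\{\delta_\sigma,\theta_j\}.\tag{3}$$

**Step 3: Only the centres in $\sigma$ matter.** Let $x\in X_{j,\sigma}$ and $a\in\sigma$, and let $b<a$ with $b\notin\sigma$. Then $\Phi_b(x)<\Phi_a(x)$. Apart from $g_b(x)$, every term in the minimum defining $\Phi_b(x)$ also occurs in the minimum defining $\Phi_a(x)$. Those terms are therefore at least $\Phi_a(x)$. This forces $g_b(x)\le\Phi_b(x)<w$. So the term $2w-g_b(x)$ exceeds $w$ and can be deleted from the formula for $\Phi_a(x)$.

Consequently, on $X_{j,\sigma}$, each condition $\Phi_a\ge\theta$ with $a\in\sigma$ is a Boolean combination of at most $M$ balls. Here we use that, in a finite space, every nonempty open ball is also a closed ball.

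**Step 4: Using the capacity.** Take a subset of $X_{j,\sigma}$ of $\delta_\sigma$-diameter at most $s$. For each $a\in\sigma$, use at most $q$ thresholds to cut the range of $\Phi_a$ on this subset into intervals of length at most $s/q$. By Step 3, all these cuts are determined by at most $M^2q$ balls. So the subset splits into at most $(SM^2q)^k$ sets of $\delta_\sigma$-diameter at most $s/q$.

Lemma 3 now splits $X_{j,\sigma}$ into $k+1$ sets that are $(\theta_j,\Lambda\theta_j)$-scattered for $\delta_\sigma$. By (3), the same holds for $\delta$. Take unions over $\sigma$ and use the separation from Step 2. We obtain
$$X_j=A_{j,0}\cup\dots\cup A_{j,k},$$
where each $A_{j,i}$ is $(\theta_j,\Lambda\theta_j)$-scattered for $\delta$.

**Step 5: Gluing.** We have $\theta_M=r$ and $\theta_{j-1}=9\Lambda\theta_j$. By Lemma 2 and downward induction on $j$, the set $A_{j,i}\cup\dots\cup A_{M,i}$ is $(r,3\Lambda\theta_j)$-scattered for $\delta$. For $j=1$, the second parameter is $w/3$. By (2), each of the $k+1$ sets $\bigcup_jA_{j,i}$ is $(r,cr)$-scattered for $d$, where $c=2\lambda(9\Lambda)^M$. Thus
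$$\log c=O\Big(\frac{\log n}{M}+\log\log n+k^2M\log(SM)\Big).$$

Let $\beta=\log(S\log n)$. If $k^2\beta<\log n$, choose $M=\big\lceil\sqrt{\log n/(k^2\beta)}\,\big\rceil$. This gives $\log c=O(k\sqrt{\beta\log n})$, as required. Otherwise $\Xi\ge n$, and $X$ itself is $(r,nr)$-scattered. ∎

### B.4 Proof of Theorem 2

*Proof of (1).* Let $\mathcal E$ have distortion at most $D$, and absorb the scale factor into $f$. Let $r>0$ be the largest $\rho$-distance between the images of adjacent nodes. Then $f(r)\le1$.

Apply Theorem 1 to the image of $\mathcal E$. This colours the nodes with $k+1$ colours so that every monochromatic connected component has an image of diameter at most $\Xi r$. A clique meets at most $k+1$ such components. By Lebesgue's theorem with $N=k+1$, some component meets two opposite faces. Therefore
$$(L-1)/D\le f(\Xi r)\le(2\Xi)^pf(r)\le(2\Xi)^p.\qquad∎$$

*Proof of (2).* Identify the nodes with their images and rescale so that $d_G/D\le\rho\le d_G$.

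**Step 1: Carving.** Use Step 1 of Section B.3 with $M=\lceil\log_2(4n)\rceil$, so that $\lambda=O(\log n)$, and with
$$w=\frac{L-1}{3\lambda D}.$$
All supports have size at most $M$, and all radii are at most $\lambda w$. If $w<12$, then $D\ge L/(72\lambda)$ and we are done. Otherwise let $q=\lfloor w/3\rfloor\ge w/4$.

**Step 2: Perturbing the radii.** Choose thresholds $\eta_a$ independently and uniformly from
$$\{w/2+3i-3/2:\ 1\le i\le q\}\subset(w/2,\,3w/2).$$
Assign each node $x$ to the first $a$ with $g_a(x)>\eta_a$. Each part has $\rho$-diameter at most $2\lambda w<(L-1)/D$, so no part meets two opposite faces. By Lebesgue's theorem, some clique meets $2k+1$ parts.

Let $I$ consist of the first $2k$ of their indices, and let $x$ be a node of the clique. For each $a\in I$, the clique contains nodes on both sides of the threshold $\eta_a$. Hence
$$|g_a(x)-\eta_a|\le1\qquad(a\in I).\tag{4}$$

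**Step 3: Few sets $I$ can occur.** Fix a set $Z$ of at most $(5L/w)^{2k}\le(30\lambda D)^{2k}$ nodes such that every node is within graph distance $w/4$ of $Z$. The clique lies within $\rho$-distance $w/2$ of some $z\in Z$.

If a node of the clique is assigned to $a$, then $a$ is a hit for $z$. Moreover, every node of the clique passes the threshold of the first deep hit for $z$. So $I\subseteq\operatorname{supp}\Phi(z)$. This leaves at most $(30\lambda DM)^{2k}$ candidates for $I$, and they do not depend on the thresholds.

**Step 4: Each candidate is unlikely.** Fix $I$ and consider the $2kq$ balls $\{g_a\ge w/2+3i\}$, for $a\in I$ and $1\le i\le q$. If (4) holds, the region of $x$ determines $(\eta_a)_{a\in I}$. So the probability that some $x$ satisfies (4) is at most $(2kSq)^k/q^{2k}$.

By Step 2, some candidate always succeeds. Hence
$$1\le(30\lambda DM)^{2k}(2kS/q)^k.$$
Since $q\ge L/(24\lambda D)$ and $k,\lambda,M=O(\log n)$, this gives $L=O(SD^3\log^6n)$. Finally, $L=n^{1/(2k)}$. ∎

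### B.5 Proof of Theorem 3

Let $(X,d)$ be the graph metric. By adding nodes, we may assume that $n$ exceeds an absolute constant. Set
$$H=\lceil2\log_2^2n\rceil,\qquad\varepsilon=\frac1{4Hn^{1/k}},\qquad\lambda=4+\frac{2\log(4n^2H)}{\varepsilon}.$$
Then $\lambda=O(n^{1/k}\log^3n)$, and $h=\lceil\log_2(\lambda+1)\rceil$ is at most $2\log_2n$.

**Step 1: The encoder.** For each $i\in\mathbb Z$, let $w=2^i$ and list the points $z$ in order of nonincreasing $\#B(z,w)$. Use the truncated radii
$$\tau_a=\min\{4w+2w\xi_a/\varepsilon,\ \lambda w\},$$
with independent variables at different scales. Let row $i$ of $\mathcal E(x)$ be the vector $\Phi(x)$ from (1), padded with zeros.

The first condition of Definition 2 follows from Lemma 1. The third holds because the index $1$ is a deep hit for every point once $2w\ge\operatorname{diam}X$.

**Step 2: Distortion.** By Lemma 1, $\mathcal E$ is $1$-Lipschitz. For $x\ne y$, let $i$ be the largest integer with $2\lambda2^i<d(x,y)$. Some entry in row $i$ equals $2^i$ at $x$, and that entry vanishes at $y$. Hence
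$$\|\mathcal E(x)-\mathcal E(y)\|_\infty\ge2^i\ge d(x,y)/(4\lambda).$$
It remains to verify the budget on extra entries.

**Step 3: Few scales can produce extra entries.** Call $i$ *crowded* for $x$ if
$$\#B(x,(\lambda+1)2^i)\ge2\,\#B(x,2^i).$$
Telescoping gives
$$\sum_{i\in\mathbb Z}\log_2\frac{\#B(x,2^{i+h})}{\#B(x,2^i)}=h\log_2n\le H.$$
So each $x$ has at most $H$ crowded scales.

Suppose that $i$ is not crowded for $x$, and let $w=2^i$. Let $z_a$ be the first centre within $\lambda w$ of $x$. No earlier index is a hit. Since $x$ is also such a centre, $\#B(z_a,w)\ge\#B(x,w)$. Both of these balls lie in $B(x,(\lambda+1)w)$, which has fewer than $2\#B(x,w)$ points. So they intersect, and $d(x,z_a)\le2w$. Thus the first hit is deep, and row $i$ of $\mathcal E(x)$ has exactly one nonzero entry.

**Step 4: The shared budget.** At most $nH$ scales are crowded for some point, and they involve at most $n^2H$ radii. By the choice of $\lambda$, with probability at least $3/4$ none of these radii is truncated.

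Now fix $x$ and consider the untruncated radii. The numbers of extra entries at the crowded scales of $x$ are independent. By Lemma 1, each is at least $j$ with probability at most $\varepsilon^j$. Sum over the ways of distributing $k$ entries among at most $H$ scales. The probability that the total is at least $k$ is at most
$$\binom{H+k-1}{k}\varepsilon^k\le(H\varepsilon)^k\le\frac1{4n}.$$
So, with probability at least $1/2$, every $\mathcal E(x)$ has at most $k-1$ extra entries and lies in $\mathbb U_k$. ∎

### B.6 Proof of Theorem 4

Let $(X,d)$ be the space and let $c=\min\{\Xi,n\}$. Set
$$b=\max\Big\{(13c)^2,\ \exp\sqrt{\log n\cdot\log(13c)}\Big\},\qquad H=\Big\lceil\frac{2\log(16n)}{\log b}\Big\rceil,\qquad K=(13c)^H.$$
Both $\log b$ and $\log K$ are $O(\sqrt{\log n\log c})$. Put $r_i=b^i$ for $i\in\mathbb Z$.

By Theorem 1, at each level $i$ we can colour $X$ with $k+1$ colours so that each class is $(r_i,cr_i)$-scattered. Fix a colour. Its *clusters of level $i$* are the $r_i$-chain components of that class. For such a cluster $U$, let
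$$\widehat U=\{x:d(x,U)\le r_i/4\}.$$
The sets $\widehat U$ of level $i$ have diameter at most $(c+1)r_i$ and are more than $r_i/2$ apart.

**Step 1: Collapsing lower levels.** Let $\delta_i$ be the largest pseudometric below $d$ that vanishes

- within each $\widehat V$ of level $j$, for $i-H\le j<i$, and
- on every pair at distance at most $r_{i-H}$.

By the second condition, $\delta_i$ also vanishes within each $\widehat V$ of level below $i-H$. We claim that
$$d\le K\delta_i+r_i/8.\tag{5}$$

Starting from $d$, collapse the levels $i-H,\dots,i-1$ in increasing order. Suppose that, before level $j$, the current pseudometric $\gamma$ satisfies $d\le A\gamma+r_j/16$. Initially this holds with $A=1$. Let $\gamma'$ be the next pseudometric.

A shortest path for $\gamma'(x,y)$ passes through $t\ge0$ distinct sets $\widehat V$ of level $j$, and pays the $\gamma$-length of $t+1$ legs. Each leg between two of these sets has $\gamma$-length at least $r_j/(4A)$. Thus $t+1\le4A\gamma'(x,y)/r_j+2$. The triangle inequality gives
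$$d(x,y)\le A\gamma'(x,y)+(t+1)(c+2)r_j\le13cA\,\gamma'(x,y)+6cr_j.$$
Since $6cr_j\le r_{j+1}/16$, the induction continues with $13cA$ in place of $A$. It ends with $d\le K\gamma+r_i/16$.

A shortest path has fewer than $n$ steps. So collapsing the short pairs lowers $\gamma$ by at most $nr_{i-H}$. Also
$$Knr_{i-H}\le nb^{-H/2}r_i\le r_i/16.$$
This proves (5).

**Step 2: One tree per colour.** For a cluster $U$ of level $i$, define
$$F_U(x)=\max\{0,\ r_i/(8K)-\delta_i(x,U)\}.$$
This function is $1$-Lipschitz and, by (5), is supported in $\widehat U$. It is constant on every $\widehat V$ of lower level. Therefore any two of the sets $\{F_U>t\}$, over all clusters $U$ of this colour and all $t\ge0$, are nested or disjoint. Put
$$d_T(x,y)=\sum_U|F_U(x)-F_U(y)|=\sum_U\int_0^\infty\big|\mathbf 1_{F_U(x)>t}-\mathbf 1_{F_U(y)>t}\big|\,dt.$$

Level $i$ contributes at most $2\min\{d(x,y),r_i\}$. It contributes nothing when $r_{i-H}\ge d(x,y)$. Hence $d_T\le(2H+4)d$.

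Moreover, $d_T$ is a nonnegative combination of the cut pseudometrics of a laminar family. It is therefore induced by a map from $X$ into a finite weighted tree, namely the inclusion tree of that family.

**Step 3: Separation.** For $x\ne y$, let $i$ be the largest integer with $(c+1)r_i<d(x,y)$. The point $x$ lies in a level-$i$ cluster $U$ of some colour, and $y\notin\widehat U$. The tree of that colour satisfies
$$d_T(x,y)\ge\frac{r_i}{8K}\ge\frac{d(x,y)}{16cbK}.$$
The product of the $k+1$ tree maps, with the $\ell_2$ product metric, therefore has distortion
$$O(kHcbK)=\exp\big(O(\sqrt{\log n\log\Xi})\big).$$
Sarkar's theorem transfers each tree to a hyperbolic plane of suitable curvature, at a further loss of a factor $2$. ∎

### B.7 Proof of Proposition 3

Let $P_j$ be the $j$-skeleton of a regular $(2j+2)$-simplex, with the ambient Euclidean metric. It is semialgebraic of dimension $j$, so Proposition 1 bounds its capacity. Subdivide it into $\Theta_j(L^j)$ simplices of diameter $O_j(1/L)$. Let $X$ be the vertex set of the subdivision, so that $n=\Theta_j(L^j)$.

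Take an encoder of $X$ of distortion at most $D$, and absorb the scale factor into $f$. Let $r$ be the largest $d_{\mathcal M}$-distance between the images of adjacent vertices. Then $f(r)=O_j(1/L)$.

Order the vertices, and extend the encoder continuously to $P_j$ by iterated geodesic coning. Balls in $\mathcal M$ are convex. So each small simplex is mapped within distance $r$ of the image of each of its vertices.

The manifold $\mathcal M$ embeds topologically in $\mathbb R^{2j}$. The van Kampen–Flores theorem then yields two points of $X$ that lie in disjoint faces of $P_j$ and whose images are within $2r$. Their original distance is $\Omega_j(1)$. Hence
$$\Omega_j(1)/D\le f(2r)\le2^p\,O_j(1/L),$$
and so $D=\Omega_{j,p}(n^{1/j})$. ∎
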